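# The Cost of Keeping the Weight Function in Random Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Random kitchen sinks approximate a model $f(x)=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)]$ by a finite sum that no longer has this form. RKHS weightings keep the form: they return a weight function from a $T$-dimensional space drawn before the data are seen. We ask what this costs when the returned weight function must have $L^2(p)$-norm at most $B$. For sign and ReLU features on the sphere of $\mathbb R^n$, we determine the best worst-case error up to absolute constants, for all $2\le B\le T$ and all $n\ge21$. In high dimension, with sign features, the best mean square error is of order $\sqrt{\log n/\log T}$ for $B=2$ and $\log n/\log T$ for $B=T$. Random kitchen sinks achieve $1/T$ on the same targets. No choice of kernel removes this gap. On the positive side, the four Gaussian instantiations of Dubé, Marchand and LeBlanc, with their bandwidth rules, are optimal up to constants among all data-independent spaces of weight functions when $n\le T\le e^{\sqrt n}$.

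## 1 Introduction

Random feature methods replace a kernel method by a linear model whose features are chosen without looking at the data. The predictors they aim for have the form

$$\Lambda\alpha(x):=\mathop{\mathbb E}_{w\sim p}[\alpha(w)\phi(w,x)],$$

where $\phi$ is a **feature function** and $\alpha$ is a **weight function**. Random kitchen sinks (RKS; Rahimi & Recht, 2009) replace the expectation by a finite sum, and the weight function is lost.

Dubé et al. show that it can be kept. Their **RKHS weightings** use $\alpha=\sum_{t\le T}c_t\mathcal K(w_t,\cdot)$, where $\mathcal K$ is a kernel on the parameter space and $w_t\sim p$. They prove that a universal kernel can approximate any square-integrable weight function with almost no increase in norm. They propose regularizing the $L^2(p)$-norm, and searching for the best kernel.

This suggests a question that, to our knowledge, has not been studied. *With the best possible kernel, how well can $T$ data-independent features do if the output must have a weight function of moderate norm?* Our contributions are the following:

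- We determine this minimax error as a function of the dimension, the number of features and the norm budget (Theorem 5.1). It shows an exponential separation from RKS.
- We prove a sharp polynomial approximation theorem under a norm budget, with constants independent of the dimension (Theorem 5.2).
- We show that the instantiations of Dubé et al. attain the minimax error in high dimension (Theorem 5.3).
- We obtain the rate for the bounded weight functions of Rahimi & Recht, up to a doubly logarithmic factor (Theorem 5.4).

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 defines the problem, Section 5 states the results, and Section 6 discusses their limits. The longer proofs are in Appendix A.

## 2 Basic notions

### 2.1 Weight functions and their kernel

The instance space $\mathcal X$ is the unit sphere of $\mathbb R^n$. Let $k(x,y):=\mathbb E_{w\sim p}[\phi(w,x)\phi(w,y)]$, and let $\mathcal H_k$ be its RKHS. The operator $\Lambda$ maps the closed span of the functions $\phi(\cdot,x)$ isometrically onto $\mathcal H_k$, and vanishes on its orthogonal complement. Hence

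$$\|f\|_k=\min\{\|\alpha\|_{L^2(p)}:\Lambda\alpha=f\}.$$

For a signed measure $\mu$ on $\mathcal X$, we write $\|\mu\|$ for its total variation and $k_\mu:=\int k(x,\cdot)\,d\mu(x)$. Then $\langle f,k_\mu\rangle_k=\int f\,d\mu$.

### 2.2 Spherical harmonics

We use the following classical facts (see Dai & Xu, 2013, for background). The spaces $\mathcal Y_j$ of **spherical harmonics** of degree $j$ are pairwise inequivalent irreducible representations of $O(n)$. Their dimensions $N_j$ are nondecreasing, and

$$M_j:=\binom{n+j-1}{j}=N_j+N_{j-2}+N_{j-4}+\cdots.$$

The reproducing kernel of $\mathcal Y_j$ is $N_jP_j(\langle x,y\rangle)$, where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. We have $|P_j|\le1$ on $[-1,1]$, and

$$P_j^{(r)}(1)=\prod_{i=0}^{r-1}\frac{(j-i)(j+n-2+i)}{n-1+2i}\ge0.\tag{1}$$

The number $\xi_j:=P_j'(1)$ is the eigenvalue of $-\Delta/(n-1)$ on $\mathcal Y_j$. Monomials expand as $t^l=\sum_jb_{lj}P_j(t)$, where

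$$b_{lj}=N_j\,\frac{l!\;\Gamma(n/2)}{2^l\,\big(\tfrac{l-j}2\big)!\;\Gamma\big(\tfrac{l+j+n}2\big)}\tag{2}$$

if $l-j$ is even and nonnegative, and $b_{lj}=0$ otherwise. In particular, $\sum_jb_{lj}=1$.

If $k(x,y)=\sum_la_l\langle x,y\rangle^l$, then $k=\sum_j\lambda_jN_jP_j$ with $\lambda_jN_j=\sum_la_lb_{lj}$. The space $\mathcal H_k$ is the orthogonal sum of the $\mathcal Y_j$ with $\lambda_j>0$, on which $\|f\|_k^2=\|f\|_2^2/\lambda_j$. We denote the corresponding projections by $\Pi_j$, $\Pi_{\le q}$ and $\Pi_{>q}$. Then

$$\|\Pi_jk_\mu\|_k^2=\lambda_jN_j\,e_j(\mu),\qquad e_j(\mu):=\iint P_j(\langle x,y\rangle)\,d\mu(x)\,d\mu(y)\in[0,\|\mu\|^2].\tag{3}$$

## 3 Related work

### 3.1 Random kitchen sinks and RKHS weightings

Suppose $|\phi|\le1$ and $\|\alpha\|_{L^2(p)}\le1$, so that $\Lambda\alpha$ is in the unit ball of the class $\mathcal F_2$ of Bach (2017). The RKS predictor $\frac1T\sum_t\alpha(w_t)\phi(w_t,\cdot)$ is unbiased, with variance at most $1/T$ at every point. Its expected mean square error is therefore at most $1/T$, in every dimension and for every data distribution. With sign features it is discontinuous, so it has no weight function in $L^2(p)$.

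Theorem 6.8 of Dubé et al. has the same dependence on $T$ as the RKS guarantee, but it compares the output with another RKHS weighting. Their Lemma 6.1 covers all of $\mathcal F_2$, without a rate. Our results are consistent with both.

### 3.2 Lower bounds for fixed features

Dimension counting shows that fixed features cannot approximate all single neurons or all Lipschitz functions (Barron, 1993; Yehudai & Shamir, 2019; Ghorbani et al., 2021; Hsu et al., 2021). Those bounds also apply to RKS, so they cannot exceed order $1/T$ on our sign-feature targets. We borrow their averaging argument. Daniely et al. (2014) likewise combine rotation averaging with Gegenbauer estimates to build hard distributions for kernel methods. The sharp rates of Liu et al. (2025) and Li et al. (2026) concern a fixed dimension and the uniform data distribution.

### 3.3 Widths and polynomial approximation

Our quantity is a randomized version of the **relative width** of Konovalov (1984), in which the approximant must lie in a multiple of the target class. The spectral tail $\sum_{j>q}\lambda_jN_j$ is known to govern *linear* approximation in the sup-norm (Ismagilov, 1968; Steinwart, 2017; see also Chen et al., 2023). It reappears here when $B$ is constant. Those lower bounds do not cover our problem, where the approximant may depend arbitrarily on the target and the data distribution. Indeed, we beat the spectral tail when $B$ is large.

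That gain is related to the fact that $t^l$ is close to a polynomial of degree about $\sqrt l$ (Newman & Rivlin, 1976). We quantify it under a norm budget using the classical two-constants argument of complex analysis.

## 4 Weighting schemes

### 4.1 Model definition

A **weighting scheme** of size $T$ is a random subspace $V\subset L^2(p)$ of dimension at most $T$, chosen independently of the data. Every instantiation of Dubé et al. gives one, namely $V=\operatorname{span}\{\mathcal K(w_t,\cdot)\}_{t\le T}$. The definition also allows dependent centres, deterministic centres and several kernels.

The **minimax error** $\mathcal E_n(T,B)$ is the infimum of the numbers $\varepsilon$ for which some scheme of size $T$ has the following property. For every distribution $\mathcal D$ on $\mathcal X$ and every $\alpha$ with $\|\alpha\|_{L^2(p)}\le1$, with probability at least $1/2$ there exists $\beta\in V$ such that

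$$\|\beta\|_{L^2(p)}\le B\qquad\text{and}\qquad\mathop{\mathbb E}_{x\sim\mathcal D}\big[(\Lambda\beta(x)-\Lambda\alpha(x))^2\big]\le\varepsilon.$$

### 4.2 Assumptions

**Assumption 1 (A1).** We have $k(x,y)=\sum_la_l\langle x,y\rangle^l$, with $a_l\ge0$ and $\sum_la_l\le1$. There is a set $I$, consisting of the even, the odd, or all nonnegative integers, and there are constants $s,C_0>0$, such that

$$C_0^{-1}(l+1)^{-1-s}\le a_l\le C_0(l+1)^{-1-s}\qquad(l\in I).$$

Moreover, $a_l=0$ for $l\ge2$ outside $I$.

**Assumption 2 (A2).** $n\ge n_0:=\lceil12s\rceil+3$.

The letters $c$ and $C$ denote positive constants that depend only on $s$ and $C_0$, and $\asymp$ means equality up to such constants.

### 4.3 Examples

Let $p=\mathcal N(0,I_n)$; other variances reduce to this one by rescaling. Write $t=\langle x,y\rangle$.

- For $\phi=\operatorname{sign}\langle w,x\rangle$, we have $k=\frac2\pi\arcsin t$. A1 holds with odd indices and $s=1/2$.
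- For $\phi=\max(0,\langle w,x\rangle)$, we have $k=\frac t4+\frac1{2\pi}(\sqrt{1-t^2}+t\arcsin t)$. A1 holds with even indices and $s=3/2$.

## 5 Theoretical guarantees

For $q\ge1$, define $h_q:=\min(q,n)$, $\omega_q:=q^2/h_q$, and

$$\Phi(q,B):=\min\{q^2,\ \omega_q\log B\}^{-s}=q^{-2s}\max\Big\{1,\frac{\min(q,n)}{\log B}\Big\}^s.$$

Changing $q$ by a bounded factor changes $\omega_q$ and $\Phi(q,B)$ by a bounded factor.

### 5.1 The minimax error

**Theorem 5.1.** *Assume A1 and A2. Let $2\le B\le T$, and let $d$ be the least integer with $\binom{n+d-1}{d}\ge TB^2$. Then*

$$\mathcal E_n(T,B)\asymp\Phi(d,B).$$

*The lower bound holds for all $T\ge1$ and $B\ge2$.*

The proof is in Appendices A.2 and A.4.

The formula simplifies when $n$ is large and $n\le T\le e^{\sqrt n}$. Put $L:=\log T/\log n$. Since $n^{j/2}\le M_j\le n^j$ for $j\le\sqrt n$, we have $L\le d\le\lceil6L\rceil$. Therefore

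$$\mathcal E_n(T,B)\asymp\big(L\min\{L,\log B\}\big)^{-s}.\tag{4}$$

**Corollary 5.1.1.** *Assume A1 and A2, and let $B\ge2$. If $\mathcal E_n(T,B)\le\varepsilon$, then*

$$TB^2\ge2^{\min\{c\,\varepsilon^{-1/(2s)},\,n\}-1}.$$

*In particular, matching the RKS error $O(1/T)$ with sign features forces $TB^2\ge2^{\Omega(\min(T,n))}$.*

*Proof.* We have $\varepsilon\ge c\,d^{-2s}$ and $TB^2>M_{d-1}\ge2^{\min(d,n)-1}$. $\square$

**Corollary 5.1.2.** *Assume A1 and A2. Run Algorithm 3, 4 or 5 of Dubé et al. with $T$ features and any kernel with $\mathcal K(w,w)\le1$. Let $B\ge2$ be an upper bound on $B_{\mathcal H}$, $\lambda_{\mathcal H}^{-1/2}$ or the inverse Lasso penalty, respectively. There is a noiseless regression problem $y=\Lambda\alpha(x)$, with $\|\alpha\|_{L^2(p)}\le1$, on which the output has square risk at least $c\,\Phi(d,B)$ with probability at least $3/4$, for every sample size.*

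*Proof.* The output $\beta$ lies in the span of the sampled kernel sections, and $\|\beta\|_{L^2(p)}\le\|\beta\|_{\mathcal H}$. For Algorithm 3, the projection step gives $\|\beta\|_{\mathcal H}\le B$. For the other two, the same bound follows by comparing the objective with its value at zero, since $|y|\le1$. Appendix A.2 provides the hard problem and the probability $3/4$. $\square$

### 5.2 Polynomial approximation under a norm budget

The upper bound rests on the following result.

**Theorem 5.2.** *Assume A1 and A2. Let $q\ge1$ be an integer, $A\ge1$, and $\|f\|_k\le1$. There is a polynomial $v\in\Pi_{\le q}\mathcal H_k$ such that*

$$\|v\|_k\le A\qquad\text{and}\qquad\|f-v\|_\infty^2\le C\,\Phi(q,2A).$$

The proof is in Appendix A.3, and Lemma A.3 shows that the order is sharp.

For $q\le n$, orthogonal projection has worst-case squared error of order $q^{-s}$. A budget $A$ improves this to $(q\log A)^{-s}$, until the error reaches $q^{-2s}$ at $A=e^q$. A larger budget does not improve the order.

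### 5.3 Optimality of the Gaussian instantiations

The instantiations RWSign and RWRelu use $\mathcal K(u,w)=e^{-\|u-w\|^2/2\gamma^2}$. The instantiations RWExpSign and RWExpRelu use $\mathcal K(u,w)=e^{\langle u,w\rangle/2\gamma^2}$. For fixed $\theta$ or $\kappa$, the bandwidth rules in Table 4 of Dubé et al. keep $\gamma^2/n$ bounded above and below. In the next two theorems, constants may also depend on this choice of $\theta$ or $\kappa$.

**Theorem 5.3.** *Take any of these four instantiations with its bandwidth rule. Let $n$ be sufficiently large, $n\le T\le e^{\sqrt n}$, $2\le B\le T$, and $\|\alpha\|_{L^2(p)}\le1$. With probability at least $1-CT^{-1/8}$ over $(w_1,\dots,w_T)\sim p^T$, there is $\beta\in\operatorname{span}\{\mathcal K(w_t,\cdot)\}$ such that*

$$\|\beta\|_{L^2(p)}\le B\qquad\text{and}\qquad\|\Lambda\beta-\Lambda\alpha\|_\infty^2\le C\,\mathcal E_n(T,B).$$

The proof is in Appendix A.5. A single bandwidth is thus optimal for all these values of $T$ and $B$.

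### 5.4 Bounded weight functions

Rahimi & Recht use the smaller target class $\|\alpha\|_\infty\le1$. Let $\mathcal E_n^\infty(T,B)$ be the minimax error for this class, with the same $L^2(p)$ constraint on the output.

**Theorem 5.4.** *Take sign features, $n$ sufficiently large, $n\le T\le e^{\sqrt n}$ and $e^L\le B\le T$. Then*

$$cL^{-2}\le\mathcal E_n^\infty(T,B)\le CL^{-2}\log^2(2L).$$

*The lower bound holds for data supported on $O(L)$ points of a circle. RWSign attains the upper bound.*

The proof is in Appendix A.6.

### 5.5 Comparison to other work

Table 1 compares the methods. Its second row uses the top $T$ eigenvectors of $\mathbb E_{\mathcal D}[\phi(\cdot,x)\otimes\phi(\cdot,x)]$. This operator has trace 1, so its next eigenvalue is at most $1/T$.

| Method | Data-independent | Norm of the weight function | Mean square error |
|---|---|---|---|
| Random kitchen sinks | Yes | No weight function | $O(1/T)$ |
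| Kernel principal components | No | At most $1$ | At most $1/T$ |
| Best weighting scheme | Yes | At most $T$ | $\asymp\log n/\log T$ |
| Best weighting scheme | Yes | At most $2$ | $\asymp\sqrt{\log n/\log T}$ |

Table 1: Worst-case errors for sign features, $\|\alpha\|_{L^2(p)}\le1$, large $n$, and $n\le T\le e^{\sqrt n}$.

One can therefore have any two of the following, but not all three: data-independent features, a weight function of polynomial norm, and a dimension-free rate.

## 6 Future and limitations

**Worst-case nature.** The lower bounds use specially chosen distributions. They do not predict poor performance on typical data, and they leave open the performance of RKHS weightings with no norm constraint. The upper bounds concern approximation, and we have not optimized their constants.

**Remaining gaps.** We do not prove a matching upper bound for $B>T$. Theorem 5.4 leaves a factor $\log^2(2L)$. Decision stumps do not satisfy A1 and are not covered.

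## 7 Conclusion

We determined what it costs for a random feature method to return a weight function of controlled norm. In high dimension, the error then decreases only polylogarithmically in the number of features, whatever the kernel. The instantiations of Dubé et al. already attain this limit. A better worst-case rate requires either data-dependent features or giving up polynomial control of the weight function.

## References

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

H. Chen, J. Long and L. Wu. The $L^\infty$ learnability of reproducing kernel Hilbert spaces. arXiv:2306.02833, 2023.

F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.

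G. Dubé, M. Marchand and F. LeBlanc. Using RKHS weight functions in random feature models. *TMLR*, OpenReview BCNPJ3WRVI.

B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

D. Hsu, C. Sanford, R. Servedio and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.

R. Ismagilov. On $n$-dimensional diameters of compacts in a Hilbert space. *Funct. Anal. Appl.*, 1968.

V. Konovalov. Estimates of Kolmogorov-type widths for classes of differentiable periodic functions. *Math. Notes*, 1984.

J. Li, T. Mao and J. Xu. Sharp approximation on the sphere by linearized shallow networks with analytic activations. arXiv:2609.26276, 2026.

X. Liu, T. Mao and J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.

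D. Newman and T. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 1976.

A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. *NIPS 21*, 2009.

I. Steinwart. A short note on the comparison of interpolation widths, entropy numbers, and Kolmogorov widths. *J. Approx. Theory*, 2017.

G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

# A Proofs

We assume A1 and A2 throughout. Note that $\sum_j\lambda_jN_j\le1$ and $\|f\|_\infty\le\|f\|_k$.

## A.1 Spectral estimates

**Lemma A.1.** *Let $q\ge1$ and $r=\lceil h_q/2\rceil$. Then:*

*(a)* $\sum_{j>q}b_{lj}\le l(l-1)\cdots(l-r+1)\,(4/\omega_q)^r$.

*(b)* $\sum_{j>q}\lambda_jN_j\le C\omega_q^{-s}$.

*(c) The sum $\sum_{j:\,\xi_j\ge z}\lambda_jN_j$ is at most $Cz^{-s}$ for $z>0$, and at least $cz^{-s}$ for $z\ge1$.*

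*(d) $\lambda_j\le C\omega_j^{-s}/M_j$ for $j\ge1$.*

*(e)* $M_{2q}\ge e^{h_q/4}M_q$.

*Proof.* (a) Differentiating the expansion of $t^l$ at $t=1$ gives

$$\sum_jb_{lj}P_j^{(r)}(1)=l(l-1)\cdots(l-r+1).$$

All terms are nonnegative. For $j>q$ and $i\le h_q/2$, each factor in (1) is at least $(q/2)\max(q,n)/(2n)=\omega_q/4$.

(b) This is trivial for $q<2s+2$. Otherwise $r\ge s+1$, and (a) bounds the sum by $\sum_la_l\min\{1,4l/\omega_q\}^{s+1}\le C\omega_q^{-s}$.

(c) The upper bound is trivial for $z\le1$. For $z>1$, let $q+1$ be the least index with $\xi_{q+1}\ge z$. Since $\xi_j=j+j(j-1)/(n-1)\le3\omega_j$, we have $z\le12\omega_q$, and (b) applies.

For the lower bound, let $X$ equal $\xi_j$ with probability $b_{lj}$. Equation (1) gives $P_j''(1)=\frac{n-1}{n+1}\xi_j(\xi_j-1)$. Hence $\mathbb EX=l$ and $\mathbb EX^2\le2l^2$. By the Paley–Zygmund inequality, $\mathbb P(X\ge l/2)\ge1/8$. The sum is therefore at least $\frac18\sum_{l\ge2z}a_l\ge cz^{-s}$.

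(d) Equation (2) gives $\lambda_{i+2}\le\lambda_i$. At least half of the indices $j,j-2,\dots$ are at least $j/2$, and $N_i$ is nondecreasing. Thus $\lambda_jM_j/2\le\sum_{i\ge j/2}\lambda_iN_i\le C\omega_j^{-s}$, by (b).

(e) We have $M_{2q}/M_q\ge(1+\frac{n-1}{2q})^q\ge(1+\frac{h_q}{3q})^q\ge e^{h_q/4}$. $\square$

## A.2 Proof of the lower bound in Theorem 5.1

The first lemma reduces the problem to finding a measure with a small low-degree part.

**Lemma A.2.** *Let $\|\mu\|=1$ and $g:=k_\mu\ne0$. Suppose that*

$$\|\Pi_{\le q}g\|_k^2+T\sup_{j>q}\lambda_j\le\frac{\|g\|_k^2}{16B^2}.\tag{5}$$

*For every scheme of size $T$, there is $R\in O(n)$ with the following property. Take the target $f=Rg/\|g\|_k$ and the distribution $\mathcal D=|R\mu|$. With probability at least $3/4$, every $\beta\in V$ with $\|\beta\|_{L^2(p)}\le B$ has mean square error at least $\|g\|_k^2/4$.*

*Proof.* Let $Q$ be the orthogonal projection of $\mathcal H_k$ onto $\Lambda V$, and let $R$ be Haar distributed. By Schur's lemma,

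$$\mathbb E_R\|QRg\|_k^2=\sum_j\frac{\|\Pi_jg\|_k^2}{N_j}\operatorname{tr}(Q\Pi_j).$$

The traces are at most $N_j$ and sum to at most $T$. By (3), $\|\Pi_jg\|_k^2/N_j\le\lambda_j$. The sum is therefore at most the left side of (5).

By Fubini's theorem and Markov's inequality, some fixed $R$ satisfies $\|QRg\|_k\le\|g\|_k/(2B)$ with probability at least $3/4$ over $V$. On this event,

$$\|f-\Lambda\beta\|_{L^2(\mathcal D)}\ge\int(f-\Lambda\beta)\,d(R\mu)=\|g\|_k-\langle\Lambda\beta,QRg\rangle_k\ge\tfrac12\|g\|_k.\qquad\square$$

**Lemma A.3.** *For $q\ge1$ and $B\ge2$, there is a measure $\mu$ with $\|\mu\|=1$ such that*

$$\|k_\mu\|_k^2\ge c\,\Phi(q,B)\qquad\text{and}\qquad\|\Pi_{\le q}k_\mu\|_k^2\le\frac{\|k_\mu\|_k^2}{32B^2}.$$

*Proof.* We give one construction for each term in the definition of $\Phi$. It suffices to obtain $\|\mu\|\le C$ and then normalize.

**The term $q^{-2s}$.** On a great circle, let $\mu$ be a point mass minus the de la Vallée Poussin kernel centred at that point. Then $\|\mu\|\le4$, and its Fourier coefficients satisfy $\hat\mu(i)=0$ for $|i|\le q$ and $\hat\mu(i)=1$ for $|i|\ge2q$. The measure annihilates polynomials of degree at most $q$, so $\Pi_{\le q}k_\mu=0$.

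Let $W_l$ be a sum of $l$ independent random signs, so that $\cos^l\vartheta=\mathbb Ee^{\mathrm iW_l\vartheta}$. For $l\ge8q^2$, the Paley–Zygmund inequality gives $\mathbb P(|W_l|\ge2q)\ge1/12$. Hence

$$\|k_\mu\|_k^2=\sum_la_l\,\mathbb E|\hat\mu(W_l)|^2\ge\tfrac1{12}\sum_{l\ge8q^2}a_l\ge cq^{-2s}.$$

**The term $(\omega_q\log B)^{-s}$.** Let $r=\lceil s\rceil+2$ and $0<\epsilon\le1$. Define

$$\psi(z):=\Big(\frac z{1+z}\Big)^r\exp\Big(-\frac1{z+\epsilon}\Big).$$

For $\operatorname{Re}z\ge0$, the exponential has modulus at most 1, and $|z+\epsilon|\ge|z|$. Differentiation therefore gives $|\psi'(z)|\le(r+1)/|1+z|^2$. Integrating from $z$ to $+\infty$ gives $|\psi(z)-1|\le C/(1+|z|)$.

By the Paley–Wiener theorem, $\psi-1$ is the Laplace transform of a real function $u$ with $\int_0^\infty(1+\tau^2)u(\tau)^2d\tau\le C$. By Cauchy–Schwarz, $\|u\|_1\le C$, uniformly in $\epsilon$.

Let $\eta_\tau$ be the law at time $\tau$ of the diffusion with generator $\Delta/(n-1)$ started at a point $x_0\in\mathcal X$. Set $Z:=\xi_q/\epsilon\ge1$ and

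$$\mu:=\delta_{x_0}+\int_0^\infty u(\tau)\,\eta_{\tau/Z}\,d\tau.$$

Then $\|\mu\|\le C$, and $\int Y\,d\mu=\psi(\xi_j/Z)Y(x_0)$ for $Y\in\mathcal Y_j$. Thus $e_j(\mu)=\psi(\xi_j/Z)^2$.

Since $\psi\ge2^{-r}/e$ on $[1,\infty)$, Lemma A.1(c) gives $\|k_\mu\|_k^2\ge cZ^{-s}$. On $[0,\epsilon]$ we have $\psi(z)^2\le z^{2r}e^{-1/\epsilon}$, so the same lemma gives

$$\|\Pi_{\le q}k_\mu\|_k^2\le e^{-1/\epsilon}\int_0^12rz^{2r-1}\sum_{j:\,\xi_j\ge zZ}\lambda_jN_j\,dz\le Ce^{-1/\epsilon}Z^{-s}.$$

Take $1/\epsilon=C'\log B$ with $C'$ a sufficiently large constant. The ratio of the two squared norms is then at most $1/(32B^2)$, and $Z\le3C'\omega_q\log B$. $\square$

*Proof of the lower bound.* Put $d'=\max(d,n_0)$ and $h=h_{d'}\ge8s$. Let $q=2^id'$, where $i$ is chosen below, and take $\mu$ from Lemma A.3. By Lemma A.1(d) and (e),

$$TB^2\sup_{j>q}\lambda_j\le C\omega_q^{-s}e^{-ih/4}\le Cq^{-2s}(2^ih)^se^{-ih/4}\le Cq^{-2s}h^se^{-ih/8}.$$

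The factor $h^se^{-ih/8}$ tends to zero as $i\to\infty$, uniformly in $h\ge1$. Since $\|k_\mu\|_k^2\ge cq^{-2s}$, a constant $i$ makes the last expression at most $\|k_\mu\|_k^2/32$. Condition (5) then holds, and Lemma A.2 gives an error of at least $c\,\Phi(q,B)\ge c\,\Phi(d,B)$. $\square$

## A.3 Proof of Theorem 5.2

Write $h=h_q$ and $\omega=\omega_q$.

**Duality.** By the Hahn–Banach theorem, the best sup-norm error equals

$$\sup_{\|\mu\|\le1}\Big[\int f\,d\mu-A\|\Pi_{\le q}k_\mu\|_k\Big].\tag{6}$$

Fix $\mu$, and put $S_-=\|\Pi_{\le q}k_\mu\|_k$ and $S_+=\|\Pi_{>q}k_\mu\|_k$. The bracket is at most $S_+-(A-1)S_-$, and $S_+^2\le C\omega^{-s}$ by Lemma A.1(b). This proves the theorem when $A$ or $h$ is bounded by a constant.

We may therefore assume that both are large, and in particular that $h\ge\max(64,2s+2)$. We may also assume that $(A-1)S_-\le S_+$, since otherwise the bracket is negative. Thus

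$$S_-^2\le CA^{-2}\omega^{-s}.\tag{7}$$

It remains to show that $S_+^2\le C\,\Phi(q,2A)$.

**An analytic function.** Let $m_l:=\iint\langle x,y\rangle^l\,d\mu\,d\mu=\sum_jb_{lj}e_j(\mu)$. Split this sum as $m_l^-+m_l^+$, according to whether $j\le q$ or $j>q$. Both parts are nonnegative, and $m_0^+=m_1^+=0$. Hence

$$S_-^2=\sum_la_lm_l^-,\qquad S_+^2=\sum_{l\in I}a_lm_l^+.$$

Define the entire functions

$$F(z):=e^{-z}\sum_{l\in I}m_l\frac{z^l}{l!},\qquad G(z):=\int_1^2F(uz)\,du.$$

Depending on $I$, the function $F$ is the integral against $\mu\otimes\mu$ of $e^{-z}e^{zt}$, $e^{-z}\cosh zt$ or $e^{-z}\sinh zt$, with $t=\langle x,y\rangle$. Hence $|G|\le1$ on $\operatorname{Re}z\ge0$.

Let $\tau_l$ have density $e^{-t}t^l/l!$ on $(0,\infty)$; its mean and variance are both $l+1$. For real $z>0$,

$$G(z)=\sum_{l\in I}g_l(z)m_l,\qquad g_l(z):=z^{-1}\,\mathbb P(z\le\tau_l\le2z).$$

**Smallness on an interval.** Put $b:=\omega/32\ge2$ and let $z\in[b/2,b]$. Chernoff's bound gives

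$$\mathbb P(\tau_l\le2z)\le e^2(1+1/z)^{-l-1}\le e^2e^{-(l+1)/(2z)}.$$

Therefore $g_l(z)\le Cz^sa_l$ for $l\in I$. By (7), the terms $m_l^-$ contribute at most $CA^{-2}$ to $G(z)$.

With $r=\lceil h/2\rceil$, Lemma A.1(a) gives $e^{-t}\sum_lm_l^+t^l/l!\le(4t/\omega)^r$. This is at most $2^{-h}$ for $0\le t\le2b$. Hence

$$0\le G(z)\le\delta:=CA^{-2}+2^{-h}\qquad(b/2\le z\le b).$$

Since $A$ and $h$ are large, $\log(1/\delta)\ge c\min(h,\log2A)$.

**Propagation of smallness.** The function $H(\zeta):=G(\sqrt{\zeta^2+b^2})$, with the principal square root, is analytic and bounded by 1 on $\operatorname{Re}\zeta>0$. It extends continuously to the imaginary axis, and $|H(\mathrm it)|\le\delta$ for $|t|\le b/2$. The Poisson inequality for $\log|H|$ gives

$$\log|H(\zeta)|\le\frac2\pi\arctan\Big(\frac b{2\zeta}\Big)\log\delta\qquad(\zeta>0).$$

Taking $\zeta=\sqrt{z^2-b^2}\le z$, we obtain

$$G(z)\le\delta^{\,b/(4z)}\qquad(z\ge b).\tag{8}$$

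**Summation.** For $l<4b$ we have $4l/\omega<1/2$. Since $r\ge s+1$, Lemma A.1(a) gives

$$\sum_{l<4b}a_lm_l^+\le2^{s+1-r}\sum_{l<4b}a_l(4l/\omega)^{s+1}\le C2^{-h/2}\omega^{-s}.\tag{9}$$

For $l\ge4b\ge8$, Chebyshev's inequality gives $|\tau_l-l-1|\le(l+1)/2$ with probability at least $1/2$. On this event, $[\tau_l/2,\tau_l]\subset[b,2l]$, and the integral of $z^{-2-s}$ over $[\tau_l/2,\tau_l]$ is at least $cl^{-1-s}$. By Fubini's theorem,

$$a_l\le C\int_b^{2l}g_l(z)\,z^{-1-s}\,dz.\tag{10}$$

Combining (8) and (10),

$$\sum_{l\in I,\ l\ge4b}a_lm_l\le C\int_0^\infty\delta^{\,b/(4z)}z^{-1-s}\,dz=C\,\Gamma(s)\Big(\frac b4\log\frac1\delta\Big)^{-s}.$$

Together with (9), this gives $S_+^2\le C(\omega\min\{h,\log2A\})^{-s}=C\,\Phi(q,2A)$. $\square$

## A.4 Proof of the upper bound in Theorem 5.1

If $d\le2^{25}$, the choice $\beta=0$ suffices. Otherwise set

$$q:=\lfloor2^{-25}(d-1)\rfloor,\qquad A:=\min\{B^{1/4},e^{h_q/8}\}\le0.6B.$$

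Then $\Phi(q,2A)\le C\,\Phi(d,B)$. By Lemma A.1(e) and the minimality of $d$, we have $M_q\le e^{-25h_q/4}TB^2$.

Let $g_1,\dots,g_T$ be independent standard Gaussian vectors in $\Pi_{\le q}\mathcal H_k$, a space of dimension $N\le2M_q$. Let $V$ be the span of their minimal-norm weight functions. Given a target $f$, take $v$ from Theorem 5.2 and put $\hat v:=\frac1T\sum_t\langle v,g_t\rangle_k\,g_t$. The Gaussian fourth-moment formula gives

$$\mathbb E\|\hat v-v\|_k^2=\frac{(N+1)\|v\|_k^2}T\le\frac{B^2}{100},\qquad\mathbb E|\hat v(x)-v(x)|^2\le\frac{2A^2}T\le\frac2{\sqrt T}.$$

By Markov's inequality, with probability at least $1/2$ we have both $\|\hat v\|_k\le B$ and $\|\hat v-v\|_{L^2(\mathcal D)}^2\le8/\sqrt T$.

Finally, $T^3\ge TB^2>M_{d-1}\ge cd^{\,n_0-1}\ge cd^{12s}$. Hence $1/\sqrt T\le Cd^{-2s}\le C\,\Phi(d,B)$, and the triangle inequality completes the proof. $\square$

## A.5 Proof of Theorem 5.3

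Set $q:=\lfloor L/16\rfloor=o(\sqrt n)$ and $A:=B^{1/4}$. If $q=0$, take $\beta=0$. Otherwise let $v=\sum_{j\le q}v_j$, with $v_j\in\mathcal Y_j$, be given by Theorem 5.2. By (4), $\|\Lambda\alpha-v\|_\infty^2\le C\,\mathcal E_n(T,B)$. Sums over $j$ below omit the indices with $\lambda_j=0$.

**Kernel sections.** The section $\mathcal K(u,\cdot)$ is a positive multiple of

$$\chi_u(w):=e^{\rho\langle u,w\rangle-\epsilon\rho\|w\|^2/2},$$

where $\rho\asymp1/n$, and $\epsilon$ is 1 for the Gaussian kernel and 0 for the exponential kernel. Write $r=\|w\|$ and $\hat w=w/r$. For $Y\in\mathcal Y_j$, the polynomial $\|u\|^jY(\hat u)$ is harmonic. Completing the square and applying the mean value property gives

$$\mathop{\mathbb E}_{u\sim p}\big[\|u\|^jY(\hat u)\chi_u(w)\big]=\rho^jR_j(r)Y(\hat w),\qquad R_j(r):=r^je^{-\eta r^2/2},\tag{11}$$

where $\eta:=\epsilon\rho-\rho^2=O(1/n)$.

**A weight function for $v$.** We have $\phi(w,x)=r^\nu\phi(\hat w,x)$, with $\nu=0$ for the sign and $\nu=1$ for the ReLU. Let $\hat\phi_j$ be the Funk–Hecke eigenvalues of $\phi$ on the sphere, so that $\lambda_j=\mathbb E[r^{2\nu}]\hat\phi_j^2$. Put

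$$Y_j:=\frac{v_j}{\hat\phi_j\,\mathbb E[r^\nu R_j]},\qquad\beta_0(w):=\sum_jR_j(r)Y_j(\hat w).$$

Then $\Lambda\beta_0=v$ and $\|\beta_0\|_{L^2(p)}^2=\sum_jQ_j\|v_j\|_k^2$, where the moments of the chi distribution give

$$Q_j=\frac{\mathbb E[R_j^2]\,\mathbb E[r^{2\nu}]}{\mathbb E[r^\nu R_j]^2}=\frac{\Gamma(\frac n2+j)\,\Gamma(\frac n2+\nu)}{\Gamma(\frac{n+j+\nu}2)^2}\cdot\frac{(1+\eta)^{n+j+\nu}}{(1+2\eta)^{n/2+j}}.$$

Since $(\log\Gamma)''=O(1/n)$ on $[n/2,\infty)$, we have $\log Q_j=O((j+1)^2/n)=o(1)$, uniformly in $j\le q$. Hence $\|\beta_0\|_{L^2(p)}\le(1+o(1))B^{1/4}$.

**Sampling.** By (11), $\beta_0=\mathbb E_u[\upsilon(u)\chi_u]$, where $\upsilon(u):=\sum_j\rho^{-j}\|u\|^jY_j(\hat u)$. Define $\beta:=\frac1T\sum_t\upsilon(w_t)\chi_{w_t}$. Using $\|\chi_u\|_{L^2(p)}^2\le e^{2\rho^2\|u\|^2}$ and the orthogonality of the $Y_j$, we get

$$\mathbb E\|\beta-\beta_0\|_{L^2(p)}^2\le\frac1T\sum_j\rho^{-2j}\Big(\frac{1+2\eta}{1-4\rho^2}\Big)^{n/2+j}Q_j\|v_j\|_k^2\le\frac{Cn^{4q}A^2}T\le CT^{-1/4}.$$

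With probability at least $1-CT^{-1/8}$, we therefore have $\|\beta-\beta_0\|_{L^2(p)}^2\le T^{-1/8}$. For large $n$, this implies $\|\beta\|_{L^2(p)}\le B$. It also implies

$$\|\Lambda\beta-v\|_\infty^2\le T^{-1/8}\le CL^{-2s}\le C\,\mathcal E_n(T,B).\qquad\square$$

## A.6 Proof of Theorem 5.4

**Lower bound.** Let $j$ be an odd integer in $[8L,8L+2]$. Let $x_0,\dots,x_{2j-1}$ be equally spaced on a great circle, and let $\mu:=\frac1{2j}\sum_i(-1)^i\delta_{x_i}$. Almost every halfspace through the origin contains exactly $j$ consecutive points. Therefore

$$g(w):=\int\operatorname{sign}\langle w,x\rangle\,d\mu(x)=\pm1/j\quad\text{almost everywhere}.$$

It follows that $\|k_\mu\|_k=1/j$. The target $k_\mu/\|k_\mu\|_k=\Lambda(jg)$ and all its rotations have weight functions of modulus 1.

The measure $\mu$ annihilates polynomials of degree less than $j$. Moreover, $M_j\ge n^{4L}\ge TB^2n^L$. For large $n$, Lemma A.1(d) therefore gives (5) with $q=j-1$. Lemma A.2 then gives an error of at least $1/(4j^2)$.

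**Upper bound.** Take $q=\lfloor L/16\rfloor$ and $A=B^{1/4}\ge e^q$, and let $f=\Lambda\alpha$ with $\|\alpha\|_\infty\le1$. We may assume that $q$ is large. The sampling step of Appendix A.5 adds a squared error of at most $T^{-1/8}\le CL^{-2}$. It thus suffices to bound (6) by $C(\log q)/q$.

As in Appendix A.3, we may assume (7). Then (8), (9) and (10) hold, with $h=\omega=q$ and $\delta\le e^{-cq}$. For $Z=c'q^2/\log q$, with $c'$ a sufficiently small constant, they give

$$\sum_{l\le Z}a_lm_l\le S_-^2+C2^{-q/2}+C\delta^{\,b/(8Z)}\le Cq^{-2}.$$

Let $g(w):=\int\operatorname{sign}\langle w,x\rangle\,d\mu(x)$, and let $U$ be the Gaussian noise operator with correlation $\varrho:=1-(\log q)/Z$. Two $\varrho$-correlated standard Gaussians differ in sign with probability $\frac1\pi\arccos\varrho$. Hence

$$\|g-Ug\|_{L^1(p)}\le\frac2\pi\arccos\varrho\le\frac{C\log q}q.$$

We also have

$$\|Ug\|_{L^2(p)}^2=\sum_la_l\varrho^{2l}m_l\le Cq^{-2}+\varrho^{2Z}\le Cq^{-2}.$$

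Therefore $\int f\,d\mu=\mathbb E[\alpha g]\le\|g\|_{L^1(p)}\le C(\log q)/q$, as required. $\square$
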